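# Optimal Worst-Case Convergence Factors for Augmented Systems with a Prescribed Number of Inner Solves per Outer Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal convergence factor $\sigma$ of the four-parameter SSOR-like method of Wang and Huang presupposes exact solves with the leading block $A$. We suppose instead that only symmetric positive definite preconditioners are available, $P$ for $A$ and $Q$ for the Schur complement, with known and distinct lower and upper spectral bounds. The two kinds of solves are counted separately. Let $\tau$ be the Chebyshev factor of $P^{-1}A$, and let $\rho_j$ be the positive root of $\rho^2-\sigma(1-\tau^j)\rho-\tau^j=0$. For all integers $j,l\ge1$, we prove that the least relative residual which a deterministic matrix-free algorithm can guarantee, in all dimensions, with $jl$ solves with $P$ and $l$ solves with $Q$ is $\rho_j^l$, up to constants independent of $j$ and $l$. An accelerated SSOR-like method attains it. It follows that the exact-solve bound $O(\sigma^l)$ can be kept if and only if at least $l\log l/\log(1/\tau)-O(l)$ solves with $P$ are allowed.

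## 1. Introduction

We study the augmented system

$$
\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}
$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ has full column rank and $(b,q)\ne0$. Let $S=B^TA^{-1}B$, and let $P$ and $Q$ be symmetric positive definite matrices with

$$
\eta_{\min}P\preceq A\preceq\eta_{\max}P,\qquad \mu_{\min}Q\preceq S\preceq\mu_{\max}Q.\tag{1.2}
$$

The numbers $0<\eta_{\min}<\eta_{\max}$ and $0<\mu_{\min}<\mu_{\max}$ are fixed, and $\mathcal C$ denotes the class of all such problems, of all sizes. Put

$$
\sigma=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\qquad
\tau=\frac{\sqrt{\eta_{\max}}-\sqrt{\eta_{\min}}}{\sqrt{\eta_{\max}}+\sqrt{\eta_{\min}}}.
$$

Relaxation methods for (1.1) fall into two groups according to their treatment of $A$. The first group solves with $A$ exactly. It contains the SOR-like method [9], the GSOR method [1], the GMPSD method [13] and the four-parameter SSOR-like method of Wang and Huang [18]. When $\mu_{\min}$ and $\mu_{\max}$ are the extreme eigenvalues of $Q^{-1}S$, Theorem 4.1 of [18] gives $\sigma$ as the optimal convergence factor of the last method. The same value occurs in [1, 11, 13].

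The second group replaces $A^{-1}$ by a preconditioner or an inner iteration. It contains the inexact Uzawa methods [2, 6], the Arrow–Hurwicz type methods optimized in [4], and the methods of Bramble–Pasciak type [3, 10, 15, 20]. The choice of the inner accuracy has been analyzed for particular outer iterations in [6, 7, 17].

Lower bounds for general algorithms are classical for a single positive definite system [14]. For linearly constrained minimization, gradient evaluations and products with $B$ are counted separately in [16], and algorithms of optimal order are given in [5, 12, 16]. These results assume bounds on $B^TB$ rather than on $S$, and they fix the operation counts only up to constant factors. They therefore do not determine a convergence factor.

This paper determines what replaces $\sigma$ when each solve with $Q$ comes with $j$ solves with $P$. For real $j>0$, let

$$
\rho_j=\frac{\sigma(1-\tau^j)+\sqrt{\sigma^2(1-\tau^j)^2+4\tau^j}}{2}.\tag{1.3}
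$$

Let $E(k,l)$ be the least relative residual that a deterministic matrix-free algorithm can guarantee on $\mathcal C$ with $k$ solves with $P$ and $l$ solves with $Q$. The solves may be ordered adaptively, and matrix-vector products are not charged; Section 4 gives the precise definition. We prove that

$$
c_1\rho_j^{\,l}\le E(jl,l)\le c_2\rho_j^{\,l}\qquad\text{for all integers }j,l\ge1,\tag{1.4}
$$

where $c_1,c_2>0$ depend only on $\sigma$ and $\tau$.

The factor in [18] is the limit of $\rho_j$ as $j\to\infty$. The optimization in [18] is over four parameters for a given matrix, whereas that in (1.4) is over all algorithms for the worst matrix satisfying (1.2). Since (1.4) is uniform in $j$, it also gives the number of inner solves needed to keep the bound $O(\sigma^l)$.

The method that attains (1.4) is assembled from known ideas: the symmetrization of Bramble and Pasciak [3], eigenvalue estimates of the kind proved by Zulehner [20], inner Chebyshev steps as used by Rees and Stoll [15], and outer Chebyshev acceleration [8]. Our main contribution is the lower bound with two independent budgets. It holds for every pair $(k,l)$. If $k/l>1$ is not an integer, our upper and lower exponents differ, and we do not determine the exact one. Nevertheless, for any prices of the two solves, a fixed integer $j$ comes within a factor $(1+\sqrt2)/2$ of the least asymptotic cost.

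Section 2 describes the method and Section 3 analyzes its convergence. Section 4 contains the lower bound and its consequences. Section 5 lists some values of $\rho_j$.

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm, $\|z\|_M^2=z^TMz$, and $T_i$ for the Chebyshev polynomial of degree $i$. The relative residual of $(x,y)$ is

$$
\mathrm{RES}(x,y)=\left(\frac{\|b-Ax-By\|_{A^{-1}}^2+\|q-B^Tx\|_{S^{-1}}^2}{\|b\|_{A^{-1}}^2+\|q\|_{S^{-1}}^2}\right)^{1/2}.
$$

## 2. The Inexact SSOR-Like Method

Fix an integer $j\ge1$, and define

$$
R_j(\eta)=\frac{T_j\big(\frac{\eta_{\max}+\eta_{\min}-2\eta}{\eta_{\max}-\eta_{\min}}\big)}{T_j\big(\frac{\eta_{\max}+\eta_{\min}}{\eta_{\max}-\eta_{\min}}\big)},\qquad
P_j^{-1}=\big(I-R_j(P^{-1}A)\big)A^{-1}.
$$

Applying $P_j^{-1}$ means taking $j$ Chebyshev steps from zero. This costs $j$ solves with $P$ and no solve with $A$. The matrix $P_j$ is symmetric positive definite. The function $1-R_j$ maps $[\eta_{\min},\eta_{\max}]$ onto $[a_-,a_+]$, where

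$$
a_\pm=\frac{(1\pm\tau^j)^2}{1+\tau^{2j}},
$$

so this interval contains the eigenvalues of $P_j^{-1}A$.

Given parameters $\omega,\gamma,\upsilon$ and sequences $\alpha_i,\beta_i$, the method is

$$
\begin{cases}
\Delta y_i=\upsilon Q^{-1}(B^Tx_i-q),\\
\Delta x_i=P_j^{-1}\big[\omega(b-Ax_i-By_i)-\gamma B\Delta y_i\big],\\
x_{i+1}=x_i+\alpha_i\Delta x_i+\beta_i(x_i-x_{i-1}),\\
y_{i+1}=y_i+\alpha_i\Delta y_i+\beta_i(y_i-y_{i-1}),
\end{cases}\qquad i\ge0.\tag{2.1}
$$

Each step uses one solve with $Q$ and $j$ solves with $P$. If $P_j$ is replaced by $A$, $\alpha_i=1$ and $\beta_i=0$, then (2.1) is the method of [18] with its parameter $\delta$ equal to zero. That subfamily already attains $\sigma$, by the choice $c=0$ in [18, (4.5)].

The error $e_i$ of $(x_i,y_i)$ satisfies

$$
e_{i+1}=e_i-\alpha_iMe_i+\beta_i(e_i-e_{i-1}),\qquad
M=\begin{pmatrix}P_j^{-1}(\omega A+\gamma\upsilon BQ^{-1}B^T)&\omega P_j^{-1}B\\-\upsilon Q^{-1}B^T&0\end{pmatrix}.\tag{2.2}
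$$

We shall use two other descriptions of (1.3). First,

$$
\rho_j(\rho_j-\sigma)=\tau^j(1-\sigma\rho_j).\tag{2.3}
$$

Second, let $f(\xi)=(\xi+\sigma)/(1+\sigma\xi)$. The function $\xi f(\xi)$ increases from $0$ to $1$ on $[0,1]$, and substitution in (2.3) shows that

$$
\rho_j=f(\zeta_j),\qquad\text{where }\zeta_j\in(0,1)\text{ solves }\zeta_jf(\zeta_j)=\tau^j.\tag{2.4}
$$

In particular $\sigma<\rho_j<1$, and $\rho_j$ decreases to $\sigma$ as $j\to\infty$.

## 3. The Convergence Analysis

Throughout this section we assume that

$$
\omega>0,\qquad\upsilon>0,\qquad\gamma\ge1/a_-.\tag{3.1}
$$

Put $a=\omega/\gamma$ and

$$
\pi_\mu(t)=t(t-\omega a_+)-\gamma\upsilon a_+\mu\,(t-a).
$$

For $\mu>0$, this quadratic is positive at $0$ and negative at $a$ and at $\omega a_+$. Let $t_-$ be the smaller root of $\pi_{\mu_{\min}}$ and $t_+$ the larger root of $\pi_{\mu_{\max}}$. Then $0<t_-<a\le\omega a_-<\omega a_+<t_+$.

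**Theorem 3.1.** *Assume (3.1), and let $\alpha_i=1$ and $\beta_i=\beta$ for all $i$. The method (2.1) converges for every problem in $\mathcal C$ and all starting vectors if and only if $|\beta|<1$ and $t_+<2(1+\beta)$.*

**Theorem 3.2.** *Choose*

$$
\omega=(1-\rho_j^2)\frac{1+\tau^{2j}}{1-\tau^{2j}},\qquad
\gamma=\frac{1+\tau^{2j}}{(1-\tau^j)^2},\qquad
\upsilon=\frac{1-\rho_j^2}{\sqrt{\mu_{\min}\mu_{\max}}}\cdot\frac{1-\tau^j}{1+\tau^j}.\tag{3.2}
$$

*The following statements hold for every problem in $\mathcal C$.*

*(i) If $\alpha_i=1$ and $\beta_i=\rho_j^2$ for all $i$, the iteration matrix of (2.1) has spectral radius $\rho_j$.*

*(ii) Let $d_i=(\rho_j^i+\rho_j^{-i})/2$, start from zero, and take*

$$
\alpha_0=\frac\gamma\omega,\quad\alpha_1=\frac1{1+\rho_j^2},\quad\beta_0=\beta_1=0,\qquad
\alpha_i=\frac{d_{i-1}}{\rho_jd_i},\quad\beta_i=\frac{d_{i-2}}{d_i}\quad(i\ge2).
$$

*Then $\mathrm{RES}(x_l,y_l)\le c_2\rho_j^{\,l}$ for all $l\ge1$, where $c_2\ge1$ depends only on $\sigma$ and $\tau$.*

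The choice (3.2) is the limiting scaling at which the Bramble–Pasciak inner product may be singular. We therefore prove the two lemmas that we need in a form that covers this case. Introduce

$$
\hat A=\omega P_j^{-1/2}AP_j^{-1/2},\qquad
\hat B=\sqrt{\gamma\upsilon}\,P_j^{-1/2}BQ^{-1/2},\qquad F=(\hat A-aI)^{1/2}.
$$

In the variables $\hat x=P_j^{1/2}x$ and $\hat y=\sqrt{\gamma/\upsilon}\,Q^{1/2}y$, the matrix $M$ becomes

$$
\hat M=\begin{pmatrix}\hat A+\hat B\hat B^T&a\hat B\\-\hat B^T&0\end{pmatrix}.
$$

**Lemma 3.1.** *Let*

$$
Z=\begin{pmatrix}I&\hat B\\0&I\end{pmatrix},\quad
D=\begin{pmatrix}F&0\\0&I\end{pmatrix},\quad
J=\begin{pmatrix}I&-\hat B\\-\hat B^T&\hat B^T\hat B-aI\end{pmatrix},\quad
W=\begin{pmatrix}\hat A&-F\hat B\\-\hat B^TF&\hat B^T\hat B\end{pmatrix}.
$$

*Then $M$ has the same eigenvalues as the symmetric matrix $W$. For every polynomial $p$,*

$$
p(\hat M)(\hat M-aI)=Z^{-1}D\,p(W)\,DJZ.\tag{3.3}
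$$

*Proof.* Block multiplication gives $Z(\hat M-aI)Z^{-1}=D^2J$ and $W=aI+DJD$. The matrices $D(DJ)$ and $(DJ)D$ have the same characteristic polynomial. Moreover $p(aI+D^2J)D=Dp(W)$, which gives (3.3). ∎

**Lemma 3.2.** *The eigenvalues of $W$ lie in $[t_-,t_+]$, and $t_+$ is an eigenvalue for some problem in $\mathcal C$.*

*Proof.* For $t\notin[\omega a_-,\omega a_+]$, the Schur complement of $\hat A-tI$ in $W-tI$ is

$$
\Sigma(t)=(a-t)\hat B^T(\hat A-tI)^{-1}\hat B-tI.
$$

The eigenvalues of $\hat B^T\hat A^{-1}\hat B$ lie in $(\gamma\upsilon/\omega)[\mu_{\min},\mu_{\max}]$.

At $t=t_-$ we have $\hat A-tI\succ0$ and $(\hat A-tI)^{-1}\succeq\frac{\omega a_+}{\omega a_+-t}\hat A^{-1}$. Hence

$$
\Sigma(t_-)\succeq\frac{\pi_{\mu_{\min}}(t_-)}{\omega a_+-t_-}I=0,
$$

and $W\succeq t_-I$.

At $t=t_+$ we have $\hat A-tI\prec0$ and $(tI-\hat A)^{-1}\preceq\frac{\omega a_+}{t-\omega a_+}\hat A^{-1}$. Hence

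$$
\Sigma(t_+)\preceq-\frac{\pi_{\mu_{\max}}(t_+)}{t_+-\omega a_+}I=0,
$$

and $W\preceq t_+I$.

Finally, take $m=n=1$ with $P_j^{-1}A=a_+$ and $Q^{-1}S=\mu_{\max}$. The characteristic polynomial of $M$ is then $\pi_{\mu_{\max}}$. ∎

**Proof of Theorem 3.1.** By (2.2), the eigenvalues of the iteration matrix are the roots of

$$
\lambda^2-(1+\beta-t)\lambda+\beta=0,\tag{3.4}
$$

where $t$ runs through the eigenvalues of $M$. For real $t$, both roots lie in the open unit disc exactly when $|\beta|<1$ and $|1+\beta-t|<1+\beta$; see [19]. Lemmas 3.1 and 3.2 complete the proof. ∎

**Proof of Theorem 3.2.** The parameters (3.2) satisfy (3.1). Write $\rho=\rho_j$ and

$$
h=1-\rho^2,\qquad K=\frac{1+\rho}{1-\rho},\qquad K_0=\frac{1+\sigma}{1-\sigma}=\sqrt{\frac{\mu_{\max}}{\mu_{\min}}},\qquad s=\frac{1+\tau^j}{1-\tau^j}.
$$

Equation (2.3) reads $\frac{s-1}{s+1}=\frac{K-1}{K+1}\cdot\frac{K-K_0}{K+K_0}$, which is equivalent to

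$$
K(K-s)=K_0(sK-1).\tag{3.5}
$$

In particular $K>s$. From (3.2) we have $a=h/s$, $\omega a_+=hs$ and $\gamma\upsilon=\omega/\sqrt{\mu_{\min}\mu_{\max}}$. Therefore

$$
\pi_{\mu_{\max}}(hK)=h^2\big[K(K-s)-K_0(sK-1)\big]=K^2K_0\,\pi_{\mu_{\min}}(h/K),
$$

and both values vanish by (3.5). Since $h/K<a$ and $hK>\omega a_+$, it follows that

$$
t_-=h/K=(1-\rho)^2,\qquad t_+=hK=(1+\rho)^2.
$$

For $t$ in this interval and $\beta=\rho^2$, both roots of (3.4) have modulus $\rho$. This proves (i).

For (ii), the three-term recurrence of the Chebyshev polynomials gives

$$
e_l=p(M)(I-M/a)e_0,\qquad p(t)=T_{l-1}\Big(\frac{1+\rho^2-t}{2\rho}\Big)\Big/d_{l-1}.
$$

By Lemma 3.2, $\|p(W)\|\le2\rho^{l-1}\le2\rho^l/\sigma$.

It remains to check that the other factors in (3.3) and the change of norm are bounded independently of $j$. Since $0\prec W\preceq4I$, we have $\|\hat A\|\le4$ and $\|\hat B\|\le2$. Thus $Z^{\pm1}$, $D$ and $J$ are bounded by absolute constants. Also $4\ge a\ge(1-\rho_1^2)(1-\tau)/(1+\tau)$. Next,

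$$
\omega\big(\|x\|_A^2+\|y\|_S^2\big)=\hat x^T\hat A\hat x+a^2\,\hat y^T\hat B^T\hat A^{-1}\hat B\hat y.
$$

The eigenvalues of $\hat A$ lie in $[a,4]$, and those of $\hat B^T\hat A^{-1}\hat B$ lie in $[1/K_0,K_0]$. So the right side is equivalent to $\|\hat x\|^2+\|\hat y\|^2$, with constants depending only on $\sigma$ and $\tau$.

Finally, the matrix of (1.1), scaled on both sides by $\operatorname{diag}(A,S)^{-1/2}$, has its eigenvalues in $\{1,(1\pm\sqrt5)/2\}$. Hence RES is equivalent, with absolute constants, to the relative error in the norm $(\|x\|_A^2+\|y\|_S^2)^{1/2}$. Statement (ii) now follows from (3.3). ∎

## 4. The Optimal Convergence Factor

An *algorithm* receives $m,n,b,q$ and the four bounds in (1.2). It learns about the matrices only through *calls*. In a call it chooses any vector and obtains its product with one of

$$
A,\quad B,\quad B^T,\quad P,\quad Q,\quad P^{-1},\quad Q^{-1}.
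$$

Calls of the last two kinds are *solves*. Each call and the final output $(x,y)$ are arbitrary deterministic functions of the information received so far.

The algorithm has *budget* $(k,l,N)$ if it makes at most $N$ calls, of which at most $k$ are solves with $P$ and at most $l$ are solves with $Q$. Define

$$
E(k,l)=\inf\ \sup_{\mathcal C}\ \mathrm{RES}(x,y),
$$

where the infimum is over all $N$ and all algorithms with budget $(k,l,N)$. This includes preconditioned Krylov methods and nested iterations with adaptive inner tolerances.

**Theorem 4.1.** *Let $k\ge1$, $l\ge0$ and $p=\min\{k,l+1\}$. For every algorithm with budget $(k,l,N)$ and all $m\ge n\ge2N+4$, there is a problem in $\mathcal C$ of that size on which the output satisfies*

$$
\mathrm{RES}(x,y)\ge\tfrac12\sqrt{1-\sigma^2}\;\rho_{k/p}^{\,p}.
$$

**Corollary 4.1.** *Let $c_1=\frac12\sigma\sqrt{1-\sigma^2}$. If $k=jl+i$ with integers $j,l\ge1$ and $0\le i<l$, then*

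$$
c_1\rho_{k/l}^{\,l}\le E(k,l)\le c_2^2\,\rho_j^{\,l-i}\rho_{j+1}^{\,i}.
$$

*For $i=0$ the two-sided bound (1.4) holds. If $1\le k\le l$, then $c_1\rho_1^k\le E(k,l)\le c_2\rho_1^k$.*

The next corollary is the counterpart of [18, Theorem 4.1] in terms of spectral radii. We call a method *stationary linear* if the stacked errors $w_i$ of a fixed number of consecutive iterates obey $w_{i+1}=\mathcal Hw_i$ with $\mathcal H$ of the following form. Each block is a fixed linear combination of the identity and of products of $P^{-1}A$, $P^{-1}B$ and $Q^{-1}B^T$, composed as maps between the $x$-space and the $y$-space. The coefficients may depend on the four bounds in (1.2).

**Corollary 4.2.** *Let $j\ge1$ be an integer. Among all stationary linear methods with one solve with $Q$ and at most $j$ solves with $P$ per step, the minimum of $\sup_{\mathcal C}\rho(\mathcal H)$ is $\rho_j$. It is attained by the method of Theorem 3.2(i).*

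The third corollary gives the cost of recovering the factor of the exact method.

**Corollary 4.3.** *Let $(k_l)$ be a sequence of positive integers. As $l\to\infty$:*

*(i) $E(k_l,l)^{1/l}\to\sigma$ if and only if $k_l/l\to\infty$;*

*(ii) $E(k_l,l)=O(\sigma^l)$ if and only if $k_l\ge\dfrac{l\log l}{\log(1/\tau)}-O(l)$.*

Finally, let a solve with $P$ cost $1$ and a solve with $Q$ cost $r\ge0$. Let $\mathrm{Cost}(\varepsilon)$ be the least value of $k+rl$ over $k,l\ge1$ with $E(k,l)\le\varepsilon$.

**Corollary 4.4.** *Put*

$$
w^*=\min_{j=1,2,\dots}\frac{j+r}{\log(1/\rho_j)},\qquad\Gamma=1+\frac{r}{(1+r)^2+1}\le\frac{1+\sqrt2}2.
$$

*As $\varepsilon\to0$,*

$$
\frac{w^*}\Gamma\log\frac1\varepsilon-O(1)\le\mathrm{Cost}(\varepsilon)\le w^*\log\frac1\varepsilon+O(1).
$$

The proof of Theorem 4.1 constructs the problem while the algorithm runs, in the manner of the resisting oracles of [14]. Each solve with $P$ multiplies a certain area by at least $\tau$. This area is a product of two distances. One of them bounds the first residual from below. If the other is multiplied by $\xi$ between two solves with $Q$, then $Q$ can be chosen so that the lower bound for the second residual is multiplied by the larger number $f(\xi)$.

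We need three lemmas.

**Lemma 4.1.** *For $\xi_1,\dots,\xi_p\in(0,1]$ and $k>0$,*

$$
\max\Big\{\prod_{i=1}^pf(\xi_i),\ \tau^k\Big/\prod_{i=1}^p\xi_i\Big\}\ge\rho_{k/p}^{\,p}.
$$

*Moreover, $j/\log(1/\rho_j)$ is nondecreasing for $j>0$.*

*Proof.* The function $\ell(t)=\log f(e^t)$ is increasing and $\ell(0)=0$. It is convex for $t\le0$, because there $e^t+\sigma\le1+\sigma e^t$ and

$$
\ell''(t)=\frac{\sigma e^t}{(e^t+\sigma)^2}-\frac{\sigma e^t}{(1+\sigma e^t)^2}.
$$

Let $\bar\xi$ be the geometric mean of the $\xi_i$. If $\bar\xi\le\zeta_{k/p}$, the second entry of the maximum is at least $\rho_{k/p}^p$ by (2.4). Otherwise Jensen's inequality gives $\prod f(\xi_i)\ge f(\bar\xi)^p\ge\rho_{k/p}^p$.

For the last assertion, put $t=\log\zeta_j$. By (2.4), $j\log(1/\tau)/\log(1/\rho_j)=1+t/\ell(t)$. As $j$ increases, $t$ decreases, and the positive quotient $\ell(t)/t$ does not increase, by convexity. ∎

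**Lemma 4.2.** *Let $X\subset H$ be subspaces and $z\perp H$ a unit vector. Let $w\ne0$ satisfy $z^Tw\ge s\|w\|$ with $s>0$. When $X$ is replaced by $X+\operatorname{span}\{w\}$, each of the following is multiplied by a factor in $[s,1]$: the distance from a vector of $H$ to $X$, and the area spanned by the projections onto $X^\perp$ of two vectors of $H$.*

*Proof.* Let $e$ be the normalized component of $w$ orthogonal to $X$. Then $z^Te\ge s$. Let $\Pi$ be the orthogonal projector onto the span of the one or two projected vectors. This span lies in $H$, so $\|\Pi e\|^2\le1-s^2$. The factor in question is $(1-\|\Pi e\|^2)^{1/2}$. ∎

A *partial change of coordinates* in $\mathbb R^d$ is a pair of injective linear maps $\varphi:\mathcal U\to\mathbb R^d$ and $\psi:\mathcal V\to\mathbb R^d$, defined on subspaces of $\mathbb R^d$, such that $\varphi(x)^T\psi(r)=x^Tr$ for all $x\in\mathcal U$ and $r\in\mathcal V$. The next lemma is a form of Witt's extension theorem.

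**Lemma 4.3.** *Let $(\varphi,\psi)$ be a partial change of coordinates. The extensions in (i) and (ii) preserve this property, and they are available for $\psi$ as well.*

*(i) Any vector outside the domain of $\varphi$ can be adjoined to its domain. Any vector outside its range can be adjoined to its range.*

*(ii) Let $H$ be a subspace containing both ranges, $z\perp H$ a unit vector, $x\notin\mathcal U$ and $0<\theta<1$. Then $x$ can be adjoined to the domain with $\varphi(x)\in H+\operatorname{span}\{z\}$ and $z^T\varphi(x)\ge\theta\|\varphi(x)\|$.*

*(iii) There is a nonsingular matrix $\Phi$ such that $\varphi$ and $\psi$ are restrictions of $\Phi$ and $\Phi^{-T}$.*

*Proof.* Let $x\notin\mathcal U$. The vectors $w$ with $w^T\psi(r)=x^Tr$ for all $r\in\mathcal V$ form an affine space $h+\psi(\mathcal V)^\perp$, with $h\in\psi(\mathcal V)$. Any of them outside $\varphi(\mathcal U)$ can serve as $\varphi(x)$.

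Suppose that all of them lie in $\varphi(\mathcal U)$. Then $\psi(\mathcal V)^\perp\subset\varphi(\mathcal U)$. Its preimage $\mathcal U\cap\mathcal V^\perp$ has dimension $d-\dim\mathcal V$, so $\mathcal V^\perp\subset\mathcal U$. But $x-\varphi^{-1}(h)\in\mathcal V^\perp$, which gives the contradiction $x\in\mathcal U$. This proves the first part of (i). The second part follows by applying it to $(\varphi^{-1},\psi^{-1})$.

For (ii), take $\varphi(x)=h+\lambda z$ with $\lambda$ large. For (iii), use (i) to extend $\varphi$ to a nonsingular matrix $\Phi$. The pairing identity then gives $\Phi^T\psi(r)=r$. ∎

**Proof of Theorem 4.1.** Regard $\mathbb R^n$ as a subspace of $\mathbb R^m$, with inclusion matrix $\iota$. Fix nonzero vectors $b,q$, orthonormal vectors $u,v\in\mathbb R^n$, and $\theta\in(0,1)$ with $\theta^{2N+4}=1/\sqrt2$.

*Step 1: the data of the construction.* We maintain subspaces $X_0\subset X\subset H\subset\mathbb R^n$ with $u,v\in H$, and put

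$$
G_0=X_0+\operatorname{span}\{u\},\qquad G=X+\operatorname{span}\{u\}.
$$

We also maintain matrices $U\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{n\times n}$, and partial changes of coordinates $(\varphi,\psi)$ in $\mathbb R^m$ and $(\varphi',\psi')$ in $\mathbb R^n$. Define

$$
L=I-\tau U,\quad C=I+\sigma V,\quad
\tilde P=\frac{LL^T}{\eta_{\min}(1+\tau)^2},\quad
\tilde Q^{-1}=\frac{\mu_{\min}}{(1-\sigma)^2}C^TC,\quad\tilde q=C^{-1}u.
$$

The following conditions will be preserved.

(a) $U=\sum z_ie_i^T$ with orthonormal $z_i\in H$ and orthonormal $e_i\in X$. Likewise $V=\sum t_i\bar e_i^T$ with orthonormal $t_i\in G_0\cap u^\perp$ and orthonormal $\bar e_i\in X_0$.

(b) The ranges of $\varphi,\psi,\varphi',\psi'$ lie in $X,H,G_0,G$, respectively.

(c) The vectors $u,v$ are linearly independent modulo $X$, and $\tilde q\notin X_0$.

(d) $\psi(b)=v$ and $\psi'(q)=\tilde q$, and every call answered so far satisfies the corresponding relation below.

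| Relation reported to the algorithm | Required relation |
|---|---|
| $r=Ax$ | $\psi(r)=\varphi(x)$ |
| $r=By$ | $\psi(r)=\varphi'(y)$ |
| $s=B^Tx$ | $\psi'(s)=\varphi(x)$ |
| $r=Px$ or $x=P^{-1}r$ | $\psi(r)=\tilde P\varphi(x)$ |
| $s=Qy$ or $y=Q^{-1}s$ | $\varphi'(y)=\tilde Q^{-1}\psi'(s)$ |

Initially $X_0=X=\{0\}$, $H=\operatorname{span}\{u,v\}$, $U=0$ and $V=0$. The maps are defined only by $\psi(b)=v$ and $\psi'(q)=u$.

By (a), $\|U\|,\|V\|\le1$. Hence the eigenvalues of $\tilde P^{-1}$ lie in $[\eta_{\min},\eta_{\max}]$, and those of $\tilde Q^{-1}$ lie in $[\mu_{\min},\mu_{\max}]$. Condition (a) also gives

$$
L^TX=X,\qquad\tilde PX=LX\subset H,\qquad CG_0=C^TG_0=\tilde QG_0=G_0.\tag{4.1}
$$

Thus $\tilde q\in G_0$. By (c), $\tilde q$ is a nonzero multiple of $u$ modulo $X_0$, and $G=X\oplus\operatorname{span}\{\tilde q\}$.

*Step 2: three operations.* To *draw* $z$ means to choose a unit vector $z\in\mathbb R^n$ orthogonal to $H$ and then adjoin it to $H$.

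**Admission** of a vector outside the domain of one of the four maps. Draw $z$ and extend that map by Lemma 4.3(ii). Unless the map is $\psi$, adjoin the new image to $X$. If the map is $\varphi'$, adjoin the image to $X_0$ as well. The matrices $U$ and $V$ do not change. Conditions (a), (b) and (d) persist, and (c) persists by Lemma 4.2.

**Inner update** for a vector $\tilde r\in H$. Since $x^TLx>0$ for $x\ne0$, we can write $\tilde r=r_1+r_2$ with $r_1\in LX$ and $r_2\in H\cap X^\perp$. If $r_2=0$, do nothing. Otherwise draw $z$, set

$$
e=\sqrt{1-\tau^2}\,\frac{r_2}{\|r_2\|}+\tau z,
$$

adjoin $e$ to $X$, and add $ze^T$ to $U$. Now $Le=e-\tau z$ is a nonzero multiple of $r_2$. In either case $\tilde r\in LX=\tilde PX$ after the update.

Both $e$ and $z$ are orthogonal to the old $X$. So $L$ and $L^T$ are unchanged on that space, and by (4.1) the same is true of $\tilde P$. Conditions (a), (b) and (d) therefore persist, and (c) persists by Lemma 4.2.

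**Outer update.** Write $\tilde q=x_0+g\nu$, where $x_0\in X_0$, $g>0$, and $\nu$ is a unit vector in $G_0\cap X_0^\perp$. Put

$$
\xi=\operatorname{dist}(\nu,X)=\frac{\operatorname{dist}(u,X)}{\operatorname{dist}(u,X_0)}\in(0,1].\tag{4.2}
$$

If $\xi=1$, replace $X_0$ by $X$ and change nothing else. If $\xi<1$, let $\bar e$ be the normalized projection of $\nu$ onto $X$. Then $\bar e\perp X_0$ and

$$
\bar e=\sqrt{1-\xi^2}\,\nu+\xi t
$$

for a unit vector $t\in G\cap G_0^\perp$. Add $t\bar e^T$ to $V$, and denote the new $C$ and $\tilde q$ by $C_+$ and $\tilde q_+$. We have $C_+t=(1+\sigma\xi)t$ and $C_+\tilde q=u+\sigma g\sqrt{1-\xi^2}\,t$. Hence

$$
\tilde q_+=\tilde q-\frac{\sigma g\sqrt{1-\xi^2}}{1+\sigma\xi}\,t.
$$

Modulo $X$ we have $t\equiv-\xi^{-1}\sqrt{1-\xi^2}\,\nu$, so that $\tilde q_+\equiv g\,\xi^{-1}f(\xi)\,\nu$. Thus

$$
\operatorname{dist}(\tilde q_+,X)=f(\xi)\operatorname{dist}(\tilde q,X_0).\tag{4.3}
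$$

This is also true when $\xi=1$, with $\tilde q_+=\tilde q$.

Let $\Lambda$ be the linear bijection of $G$ that fixes $X$ pointwise and sends $\tilde q$ to $\tilde q_+$. Replace $\psi'$ by $\Lambda\psi'$. The range of $\Lambda-I$ is spanned by $t$, which is orthogonal to the range of $\varphi'$. So $(\varphi',\psi')$ remains a partial change of coordinates.

The relations in (d) for $q$ and $B^T$ persist by the definition of $\Lambda$. In a relation for $Q$, the old vector $w=\psi'(s)$ lies in $G_0=X_0\oplus\operatorname{span}\{\tilde q\}$, by (b) and (4.1). Since $C_+=C$ on $X_0$ and $C_+\tilde q_+=C\tilde q$, we have $C_+\Lambda w=Cw\in G_0$. Since $t\perp G_0$, we have $C_+^T=C^T$ on $G_0$. Therefore $C_+^TC_+\Lambda w=C^TCw$, and this relation persists too.

Complete the update by replacing $X_0$ by $X$. Conditions (a) and (b) hold again, and (c) follows from (4.3).

*Step 3: answering the calls.* Each call is answered as follows.

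1. Admit the input if it is outside the domain of the map assigned to it in the table.
2. For a solve with $P$ with input $r$, perform the inner update for $\psi(r)$. For a solve with $Q$, perform the outer update.
3. The table now prescribes the image of the answer. By (4.1) and Step 2, this image lies in the subspace required by (b). If necessary, adjoin it to the range of the relevant map by Lemma 4.3(i). Return its preimage.

When the algorithm outputs $(x,y)$, admit $x$ for $\varphi$ and $y$ for $\varphi'$ if necessary, and perform one last outer update. At most $2N+2$ vectors are drawn, so $n\ge2N+4$ suffices.

Let $\Phi$ and $\Phi'$ be the matrices given by Lemma 4.3(iii) for the final maps, and set

$$
A=\Phi^T\Phi,\qquad B=\Phi^T\iota\,\Phi',\qquad P=\Phi^T\tilde P\Phi,\qquad Q=\Phi'^T\tilde Q\Phi'.
$$

Then $S=\Phi'^T\Phi'$, and the matrices $P^{-1}A$ and $Q^{-1}S$ are similar to $\tilde P^{-1}$ and $\tilde Q^{-1}$. So this problem belongs to $\mathcal C$. By (d), all the answers are correct for it, and the algorithm, being deterministic, outputs $(x,y)$ on it. By (b),

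$$
\begin{aligned}
\|b-Ax-By\|_{A^{-1}}&=\|v-\varphi(x)-\varphi'(y)\|\ge\operatorname{dist}(v,G),\\
\|q-B^Tx\|_{S^{-1}}&=\|\tilde q-\varphi(x)\|\ge\operatorname{dist}(\tilde q,X).
\end{aligned}\tag{4.4}
$$

*Step 4: the estimate.* Call an outer update *active* if a solve with $P$ has occurred since the preceding outer update, or since the start in the case of the first one. There are at most $p=\min\{k,l+1\}$ active updates. Let $\xi_1,\dots,\xi_p$ be their numbers (4.2), padded with ones if there are fewer.

The distances $\operatorname{dist}(u,X_0)$ and $\operatorname{dist}(\tilde q,X_0)$ start at $1$, and inner updates do not affect them. There are at most $N+2$ admissions, and each multiplies them by factors in $[\theta,1]$. An outer update multiplies them by $\xi$ and by $f(\xi)\ge\xi$, respectively.

If an outer update is not active, then $X$ has grown only through admissions since the preceding one. By Lemma 4.2, the product of the numbers $\xi$ over all such updates is at least $\theta^{N+2}$. Since $X_0=X$ at the end, we obtain

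$$
\operatorname{dist}(u,X)\le\prod_{i=1}^p\xi_i,\qquad
\operatorname{dist}(\tilde q,X)\ge\theta^{2N+4}\prod_{i=1}^pf(\xi_i).\tag{4.5}
$$

The area spanned by the projections of $u$ and $v$ onto $X^\perp$ equals $\operatorname{dist}(u,X)\operatorname{dist}(v,G)$. It starts at $1$, and by Lemma 4.2 its final value is at least $\theta^{N+2}\tau^k$. Hence

$$
\operatorname{dist}(v,G)\ge\theta^{N+2}\tau^k\Big/\prod_{i=1}^p\xi_i.\tag{4.6}
$$

By (4.4)–(4.6) and Lemma 4.1, one of the two residual norms is at least $\rho_{k/p}^p/\sqrt2$.

Finally, $\tilde q=u-\sigma V\tilde q$ with $V\tilde q\perp u$, so $\|\tilde q\|^2\le1+\sigma^2\|\tilde q\|^2$. Therefore

$$
\|b\|_{A^{-1}}^2+\|q\|_{S^{-1}}^2=1+\|\tilde q\|^2\le\frac2{1-\sigma^2},
$$

and the theorem follows. ∎

**Proof of Corollary 4.1.** If $k\le l$, then $p=k$ in Theorem 4.1. If $k>l$, then $p=l+1$ and

$$
\rho_{k/(l+1)}^{\,l+1}\ge\rho_{k/l}^{\,l+1}\ge\sigma\rho_{k/l}^{\,l}.
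$$

This gives the lower bounds. The upper bounds for $i=0$ and for $k\le l$ follow from Theorem 3.2(ii). For $i>0$, take $l-i$ steps with inner degree $j$, and then apply $i$ steps with inner degree $j+1$ to the residual system. ∎

**Proof of Corollary 4.2.** In view of Theorem 3.2(i), it suffices to exclude $\sup_{\mathcal C}\rho(\mathcal H)<\bar\rho<\rho_j$. Suppose that this holds. By a change of coordinates we may take $A=I$ and $Q=I$. We claim that $\|(\lambda I-\mathcal H)w\|$ is bounded away from zero over all problems in $\mathcal C$, all $|\lambda|=\bar\rho$ and all complex unit vectors $w$.

Given $w$, choose nonzero subspaces $X'\subset\mathbb R^m$ and $Y'\subset\mathbb R^n$ with $BY'\subset X'$ that contain the real and imaginary parts of all vectors occurring in the evaluation of $\mathcal Hw$. Their dimensions can be bounded in terms of the method alone. Restrict $B$ to $Y'$ and compress $P^{-1}$ to $X'$. This gives a problem in $\mathcal C$ of bounded size with the same $\mathcal Hw$. The normalized matrices of bounded size form a compact set, on which $\lambda I-\mathcal H$ is nonsingular for $|\lambda|=\bar\rho$. The claim follows.

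Cauchy's integral formula now gives $\|\mathcal H^l\|=O(\bar\rho^{\,l})$ uniformly on $\mathcal C$. Started from zero, the method would give $E(jl,l)=O(\bar\rho^{\,l})$, contrary to (1.4). ∎

**Proof of Corollary 4.3.** If $k_l<l$, then $E(k_l,l)\ge c_1\rho_1^l$, and $\rho_1>\sigma$. If this happens infinitely often, both sides of (i) and of (ii) fail. We may therefore assume that $j=k_l/l\ge1$, so that

$$
c_1\rho_j^{\,l}\le E(k_l,l)\le c_2\rho_{\lfloor j\rfloor}^{\,l}.
$$

This proves (i). By (2.3),

$$
(1-\sigma)\tau^j\le\rho_j-\sigma\le\tau^j/\sigma,
$$

and rounding $j$ down increases $\tau^j$ by a factor of at most $1/\tau$. Hence $E(k_l,l)/\sigma^l$ is bounded exactly when $l\tau^{k_l/l}$ is bounded. This is (ii). ∎

**Proof of Corollary 4.4.** The upper bound follows from (1.4).

For the lower bound, put $w(j)=(j+r)/\log(1/\rho_j)$ for real $j\ge1$, and let $i=\lfloor j\rfloor$. Lemma 4.1 and the monotonicity of $\rho_j$ give

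$$
\frac{w^*}{w(j)}\le\min\Big\{\frac{(i+r)j}{i(j+r)},\ \frac{i+1+r}{j+r}\Big\}.
$$

For fixed $i$, the first entry is nondecreasing in $j$ and the second is decreasing. They agree at $j=i(i+1+r)/(i+r)$, where their value is $1+r/((i+r)^2+i)\le\Gamma$. Thus $w(j)\ge w^*/\Gamma$. The number $\Gamma$ is largest at $r=\sqrt2$, where it equals $(1+\sqrt2)/2$.

Now let $E(k,l)\le\varepsilon$, and put $p=\min\{k,l+1\}$ and $j=k/p$. Theorem 4.1 gives $p\log(1/\rho_j)\ge\log(1/\varepsilon)-O(1)$. Hence

$$
k+rl\ge p(j+r)-r\ge\frac{w^*}\Gamma\,p\log\frac1{\rho_j}-r\ge\frac{w^*}\Gamma\log\frac1\varepsilon-O(1).\qquad∎
$$

## 5. Numerical Examples

Table 1 evaluates (1.3) for two values of $\sigma$ reported in [18, Example 5.1] for $m=128$ and $n=64$, namely those of Cases IV and I. Each is combined with two illustrative qualities of $P$. The entries are values of the formula, not measurements from runs.

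**Table 1.** The optimal worst-case convergence factors per outer step.

| $\sigma$ | $\eta_{\max}/\eta_{\min}$ | $\rho_1$ | $\rho_2$ | $\rho_4$ | $\rho_8$ |
|---|---|---|---|---|---|
| 0.447748 | 4 | 0.746 | 0.587 | 0.469 | 0.448 |
| 0.447748 | 100 | 0.946 | 0.896 | 0.804 | 0.661 |
| 0.675550 | 4 | 0.845 | 0.749 | 0.685 | 0.676 |
| 0.675550 | 100 | 0.968 | 0.937 | 0.881 | 0.793 |

When $\eta_{\max}/\eta_{\min}=4$, eight inner solves reproduce $\sigma$ to three decimals. When the ratio is $100$, a large gap remains. By Theorem 4.1, no deterministic redistribution of the same number of inner solves reduces this gap in the worst case.

## References

[1] Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, Numer. Math. 102 (2005) 1–38.

[2] Z.-Z. Bai and Z.-Q. Wang, On parameterized inexact Uzawa methods for generalized saddle point problems, Linear Algebra Appl. 428 (2008) 2900–2932.

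[3] J. H. Bramble and J. E. Pasciak, A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems, Math. Comp. 50 (1988) 1–17.

[4] Yu. V. Bychenkov, Optimization of one class of nonsymmetrizable algorithms for saddle point problems, Russian J. Numer. Anal. Math. Modelling 17 (2002), doi:10.1515/rnam-2002-0604.

[5] L. Chen and J. Wei, Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints, arXiv:2611.17026 (2026).

[6] H. C. Elman and G. H. Golub, Inexact and preconditioned Uzawa algorithms for saddle point problems, SIAM J. Numer. Anal. 31 (1994) 1645–1661.

[7] E. Giladi, G. H. Golub and J. B. Keller, Inner and outer iterations for the Chebyshev algorithm, SIAM J. Numer. Anal. 35 (1998) 300–319.

[8] G. H. Golub and R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I and II, Numer. Math. 3 (1961) 147–168.

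[9] G. H. Golub, X. Wu and J.-Y. Yuan, SOR-like methods for augmented systems, BIT 41 (2001) 71–85.

[10] C. Greif, J. Liesen and J. Ramme, On Bramble–Pasciak-type preconditioners and their properties, arXiv:2611.34379 (2026).

[11] Z.-D. Huang and H.-D. Wang, On the optimal convergence factor of the accelerated parameterized inexact Uzawa method with three parameters for augmented systems, Numer. Linear Algebra Appl. 25 (2018), no. 5.

[12] M. Li and P. Grigas, Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling, arXiv:2602.23727 (2026).

[13] M. A. Louka and N. M. Missirlis, A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems, Numer. Math. 131 (2015) 517–540.

[14] A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

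[15] T. Rees and M. Stoll, Block-triangular preconditioners for PDE-constrained optimization, Numer. Linear Algebra Appl. 17 (2010) 977–996.

[16] A. Salim, L. Condat, D. Kovalev and P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, Proc. AISTATS (2022), arXiv:2102.11079.

[17] V. Simoncini and D. B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, SIAM J. Sci. Comput. 25 (2003) 454–477.

[18] H.-D. Wang and Z.-D. Huang, On a new SSOR-like method with four parameters for the augmented systems, East Asian J. Appl. Math. 7 (2017) 82–100.

[19] D. M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.

[20] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, Math. Comp. 71 (2002) 479–505.
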